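\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ff}{\mathfrak{F}}
\newcommand{\hh}{\mathfrak{H}}
\newcommand{\disc}{\ff^{\mathrm{disc}}}
\newcommand{\rec}{\ff^{\mathrm{rec}}}
\newcommand{\nrec}{\ff^{\mathrm{nrec}}}
\newcommand{\conn}{\ff^{\mathrm{conn}}}
\newcommand{\comp}{\ff^{\mathrm{comp}}}
\newcommand{\tc}{\ff^{\mathrm{tc}}}
\newcommand{\urec}{u^{\mathrm{rec}}}
\newcommand{\unrec}{u^{\mathrm{nrec}}}
\newcommand{\uh}{u^{\hh}}
\newcommand{\oa}{\Omega^\ast}
\newcommand{\bx}{\mathbf{X}}
\newcommand{\by}{\mathbf{Y}}
\newcommand{\cc}{\operatorname{cc}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MI}{\mathbb{I}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
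\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{claim}{Claim}[theorem]
\newenvironment{claimproof}{\noindent\textit{Proof.}}{\hfill $\blacksquare$\par\medskip}

\begin{document}

\title{Scalable clustering schemes for directed graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motifs of bounded treewidth define uncountably many clustering functors on directed graphs. We prove that exactly five of them can be computed with $o(n^2)$ bits of two-party communication on $n$ vertices: two trivial functors, and the weak, reciprocal and strong components. We also prove that reciprocal clustering is the only admissible hierarchical method that can be computed with near-linear memory in a bounded number of passes.
\end{abstract}

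\maketitle
\tableofcontents

\section{Introduction}

The axiomatic study of clustering asks which methods remain once a few desirable properties are imposed. For Kleinberg's axioms none remains~\cite{Kle}. For the functorial axioms of Carlsson and M\'emoli on metric spaces exactly one does, namely single linkage~\cite{CM10,CM13}. That method is also very cheap, since a spanning tree holds all the information it needs.

For directed data uniqueness is lost. Carlsson, M\'emoli, Ribeiro and Segarra~\cite{CMRS} showed that the hierarchical methods satisfying their two axioms, called \textit{admissible}, lie between two extremes. \textit{Reciprocal} clustering links points along chains of mutual influence, and \textit{non-reciprocal} clustering takes strong components. Infinitely many methods lie in between~\cite{CMRS2}, and this is still so after one asks for excisiveness, scale preservation and stability~\cite{CMS}. M\'emoli and Pinto~\cite{MP} gave a general source of such methods. Any family of graphs, the \textit{motifs}, defines a functor on directed graphs, and every vertex preserving functor arises from motifs with two distinguished vertices.

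This leaves open what, apart from being extreme, distinguishes the two classical methods. In particular, one may hope that well chosen motifs give an intermediate method that is just as suitable for large data. We show that they do not, and in doing so we recover uniqueness theorems in the directed setting.
\begin{enumerate}
\item Suppose that the pairs of vertices of an $n$-vertex graph are divided between two sites. Weak, reciprocal and strong components can be found by exchanging $\Theta(n\log n)$ bits. \emph{Every other nontrivial clustering functor of bounded width needs $\Theta(n^2)$ bits}, the order of the whole graph (Theorem~\ref{thm:main}). Bounded width means that the motifs, of which there may be infinitely many, have bounded treewidth. It holds for everything built from finite sets of motifs by composition, union and transitive closure.
\item If such a functor finds a cluster in some graph without reciprocated arrows, then computing it takes at least as long as detecting triangles (Theorem~\ref{thm:time}).
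\item \emph{Reciprocal clustering is the only admissible hierarchical method that can be computed with $n^{1+o(1)}$ memory in a bounded number of passes over the data.} With these resources, no algorithm approximates an admissible method better than reciprocal clustering already does (Theorem~\ref{thm:stream}). Here nothing is assumed about motifs.
\end{enumerate}
The lower bounds in (1) and (3) are unconditional and hold for randomized algorithms. We do not know whether the width hypothesis can be removed from (1).

Several individual cases were known. Detecting triangles needs quadratic memory~\cite{BKS}, and undirected connectivity has deterministic communication complexity $\Theta(n\log n)$~\cite{HMT}. Strong components need quadratic memory in one pass~\cite{BMM} and $n^{1+\Omega(1/p)}$ memory in $p$ passes~\cite{GO,BJW}, which for that one method is a better exponent than ours. There are also recent streaming classifications for subgraph finding~\cite{STTW} and for constraint satisfaction~\cite{BPSV}. In our setting no pattern is given on which to base a reduction. A functor may keep a cluster after any particular motif has been destroyed, as non-reciprocal clustering does with long cycles. The main step is to prove that every non-classical functor of bounded width depends on one particular cycle (Theorem~\ref{thm:critical}).

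\subsection*{Structure of the paper.} Section~\ref{sec:background} fixes notation and the models of computation. Section~\ref{sec:width} introduces width and maps certain graphs of bounded treewidth to a directed cycle. Section~\ref{sec:critical} uses this to find the critical cycle. In Section~\ref{sec:classification} we prove (1) and (2). Section~\ref{sec:hierarchical} treats hierarchical methods and proves (3).

\section{Background and notation}\label{sec:background}

We use the conventions of~\cite{MP} and write $[k]=\{1,\dots,k\}$. A \textit{graph} is a finite directed graph with a loop at each vertex. A \textit{graph map} is a function on vertices that sends arrows to arrows, so it may collapse an arrow to a loop. From now on ``arrow'' and $v\to v'$ refer to distinct vertices. An arrow is \textit{reciprocated} if its reverse is also present, and a graph with no such arrow is \textit{oriented}. The directed cycle $C_m$ has vertex set $\Z/m\Z$ and arrows $i\to i+1$.

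A \textit{walk} in a graph or directed multigraph may traverse arrows in either direction. It is \textit{directed} if all its steps are forward. Its \textit{net length} is the number of forward steps minus the number of backward steps. A closed walk is \textit{unbalanced} if its net length is not zero.

An \textit{endofunctor} $\ff$ assigns to each graph $G$ a graph $\ff(G)$ on the same vertices, in such a way that each graph map $G\to G'$ is also a graph map $\ff(G)\to\ff(G')$. We write $\ff_1\le\ff_2$ if $\ff_1(G)$ is always a subgraph of $\ff_2(G)$. If $\ff(G)$ is always an equivalence relation, $\ff$ is a \textit{clustering functor}, and we say that it \textit{joins} equivalent vertices. The five \textit{classical} clustering functors are
\[
\disc\le\rec\le\nrec\le\conn\le\comp .
\]
Their clusters are, in this order: the single vertices; the \textit{reciprocal components}, that is, the components formed by the reciprocated arrows; the strong components; the weak components; and the whole vertex set.

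\begin{proposition}[\cite{MP}]\label{prop:between}
Every clustering functor $\ff$ other than $\disc$, $\conn$ and $\comp$ satisfies $\rec\le\ff\le\nrec$.
\end{proposition}
\begin{proof}
By \cite[Sections 3 and 4]{MP}, $\ff$ joins the ends of a reciprocated arrow and $\ff\le\conn$. If $\ff$ joined the vertices of the graph $\bullet\to\bullet$, it would equal $\conn$. So $\ff$ satisfies the axiom of value, and the two inequalities are proved for such functors in \cite[Section 7.1]{MP}.
\end{proof}

A \textit{network} $\bx=(X,w)$ is a finite set with a function $w\colon X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. A \textit{network map} is a function that does not increase weights. An \textit{admissible method} $\hh$ assigns to each network an ultrametric $\uh_\bx$ on $X$, subject to two axioms. On a two-point network the output is the larger of the two weights, and network maps do not increase the output.

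A clustering functor $\ff\neq\disc,\comp$ induces a hierarchical method $\widehat\ff$. Its value at $(x,y)$ is the least $\delta\ge0$ such that $\ff$ joins $x$ and $y$ in the graph of arrows of weight at most $\delta$. We write $\urec$ and $\unrec$ for the ultrametrics induced by $\rec$ and $\nrec$.

\begin{theorem}[{\cite[Theorem 4]{CMRS}}]\label{thm:cmrs}
Every admissible method satisfies $\unrec_\bx\le\uh_\bx\le\urec_\bx$ for all $\bx$.
\end{theorem}

The input to an algorithm is a graph or network on $[n]$. It has one \textit{record} for each unordered pair of vertices, listing the arrows between them or their two weights. Algorithms may use shared random bits, and must be correct with probability at least $9/10$ on each input.
\begin{itemize}
\item In the \textit{two-party model} the pairs are divided between Alice and Bob in a way known to both. Each sees the records of his or her own pairs. They exchange any number of messages, after which both must know the output. We write $\cc_\ff(n)$ for the number of bits needed to compute $\ff(G)$ under the worst division.
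\item A \textit{$p$-pass algorithm} reads the records $p$ times, in an order that it does not choose. Its output is computed from the final state of its memory.
\end{itemize}
Putting Alice's records first turns a $p$-pass algorithm with $\mu$ bits of memory into a protocol. It has $2p$ alternating messages of $\mu$ bits, Alice speaks first, and the last message determines the output. When $p=1$, Bob knows the output after the first message. Throughout, implied constants may depend on the method and, in Section~\ref{sec:hierarchical}, on $p$.

\begin{theorem}\label{thm:comm}
Suppose that Alice has a set $S\subseteq[k]^2$.
\begin{enumerate}
\item If Bob has $T\subseteq[k]^2$, deciding whether $S\cap T=\emptyset$ needs $\Omega(k^2)$ bits~\cite{KS}.
\item If Bob has $(i,j)\in[k]^2$ and must decide whether $(i,j)\in S$ from a single message, that message needs $\Omega(k^2)$ bits~\cite{KNR}.
\end{enumerate}
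\end{theorem}

\section{Functors of bounded width}\label{sec:width}

A \textit{pointed graph} $(\omega,z,\widehat z)$ is a graph with two distinguished vertices. A family $\oa$ of pointed graphs \textit{represents} the endofunctor $\ff^{\oa}$ in which $v\to v'$ when some member of $\oa$ has a graph map to $G$ with $z\mapsto v$ and $\widehat z\mapsto v'$. For a family $\Omega$ of ordinary graphs, $\ff^\Omega$ is obtained by allowing all choices of $z$ and $\widehat z$. Every endofunctor has the form $\ff^{\oa}$ \cite[Section 5]{MP}.

\begin{definition}
The \textit{width} of $(\omega,z,\widehat z)$ is the treewidth of the undirected graph underlying $\omega$, after adding the edge $z\widehat z$. An endofunctor has \textit{width at most $t$} if it is represented by a family, finite or infinite, of pointed graphs of width at most $t$. It has \textit{bounded width} if this holds for some $t$.
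\end{definition}

\begin{proposition}
The endofunctors of width at most $t$ are closed under composition and arbitrary unions.
\end{proposition}
\begin{proof}
A union is represented by the union of the families. By \cite[Section 5]{MP}, a composite is represented by the graphs obtained from a representer of the outer functor by substituting a representer of the inner one for each arrow. Treewidth at most $t$ is preserved by gluing along an edge and by taking minors.
\end{proof}

\begin{example}\label{ex:width}
The classical functors, the transitive closure $\tc$, and the powers and symmetrizations of~\cite{MP} are represented by paths, cycles or graphs on at most two vertices. They have width at most $2$. Hence the following clustering functors have bounded width:
\begin{itemize}
\item $\tc\circ\ff^\Omega$, for every finite family $\Omega$ of motifs;
\item the semi-reciprocal functors, which are composites of a power with $\rec$;
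\item the functor $\ff^{\mathrm{rec},2}$ that contracts each reciprocal component and then takes reciprocal components again. It equals $\rec\circ\ff^{\oa}$, where $\oa$ consists of the paths in which one forward arrow is preceded and followed by any number of reciprocated ones.
\end{itemize}
\end{example}

\begin{example}
There are uncountably many clustering functors of bounded width. For a prime $n\ge13$ let $\omega_n$ have vertex set $\Z/n\Z$ and arrows $i\to i+1$ and $i+d\to i$ for $d=2,3,4$. It is oriented and has treewidth at most $8$.

Consider a graph map $\omega_n\to\omega_{n'}$. If it identifies the ends of a directed path of length two, it identifies them with the middle vertex as well. Since any three consecutive vertices form a directed triangle, a map that identifies two vertices at cyclic distance $1$ or $2$ is constant. The paths $i+3\to i+4\to i$ and $i+4\to i+2\to i$ extend this to distances $3$ and $4$. So a nonconstant map sends five consecutive vertices to five pairwise adjacent ones, and these are consecutive because $n'\ge13$. The tournament on five consecutive vertices has outdegrees $1,1,2,3,3$, so it has no nontrivial automorphism. The map is therefore $i\mapsto i+c$, which forces $n=n'$. Thus different subfamilies $\Omega$ of $\{\omega_n\}$ give different functors $\tc\circ\ff^\Omega$.
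\end{example}

To show that two vertices are not joined, we will separate them by a map to a long cycle.

\begin{lemma}\label{lem:cycle}
Let $\ff\le\nrec$ be a clustering functor with $\ff\ne\nrec$. Then for some $m\ge3$ the functor $\ff$ joins no two distinct vertices of $C_m$.
\end{lemma}
\begin{proof}
If $\ff$ joins two consecutive vertices of $C_k$, then by rotation and transitivity it joins all of them. Any two vertices of a strong component lie in the image of some $C_k$ with $k\ge3$. So for some $k\ge3$ no consecutive vertices of $C_k$ are joined. Take $m=2k$. Two distinct vertices cut $C_m$ into two directed paths, and one of them has at least $k$ arrows. Map that path onto $k-1$ consecutive arrows of $C_k$ and the other path onto the remaining arrow. The two vertices go to consecutive vertices, so they are not joined.
\end{proof}

The maps to $C_m$ come from the fact that graphs of bounded treewidth have asymptotic dimension at most one.

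\begin{theorem}[{\cite[Theorem 1.4]{Bon}}]\label{thm:asdim}
For all $t$ and $r$ there is $D$ with the following property. The vertices of any undirected graph of treewidth at most $t$ can be covered by two families $\mathcal U_1,\mathcal U_2$ of sets of diameter at most $D$, such that distinct members of one family are at distance greater than $r$. All distances are measured in the whole graph.
\end{theorem}

The next statement is a directed relative of results of Ne\v{s}et\v{r}il and Zhu~\cite{NZ} and of Kostochka, Kr\'al', Sereni and Stiebitz~\cite{KKSS} on maps to odd cycles.

\begin{proposition}\label{prop:circle}
For all $t$ and $m\ge3$ there is $L$ with the following property. Let $K$ be a directed multigraph without loops, of treewidth at most $t$, that has no unbalanced closed walk of length at most $L$. Then for any two distinct vertices $z,\widehat z$ there is $\phi\colon V(K)\to\Z/m\Z$ such that $\phi(z)\ne\phi(\widehat z)$ and $\phi(v')-\phi(v)\in\{0,1\}$ for every arrow $v\to v'$.
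\end{proposition}
\begin{proof}
Put $R=4m$ and apply Theorem~\ref{thm:asdim} with $r=2R+1$. Put $\Delta=D+2R$ and $L=2\Delta+1$. Let $f(v)$ be the distance, possibly infinite, from $v$ to $\bigcup\mathcal U_1$, and let
\[
A=\{f\le R\},\qquad B=\{f\ge1\}.
\]

\begin{claim}
There are functions $h_A\colon A\to\Z$ and $h_B\colon B\to\Z$ that increase by exactly $1$ along each arrow inside $A$ and inside $B$, respectively.
\end{claim}
\begin{claimproof}
By the choice of $r$, each weak component of $K[A]$ lies within distance $R$ of a single member of $\mathcal U_1$. Each weak component of $K[B]$ lies in a single member of $\mathcal U_2$. So all these components have diameter at most $\Delta$ in $K$. In each component fix a base vertex, and join it to every vertex $v$ of the component by a walk in $K$ of length at most $\Delta$. Assign to $v$ the net length of this walk. An arrow of the component and the walks to its two ends form a closed walk of length at most $L$, whose net length is zero.
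\end{claimproof}

On $A\cap B$ let $g\in[0,m)$ be the residue of $(h_B-h_A)/2$ modulo $m$. It takes equal values at the ends of any arrow inside $A\cap B$. Put $g=0$ where $f=0$. Define $\theta\colon V(K)\to\R/m\Z$ by
\[
\theta=\begin{cases} h_A/2+fg/R & \text{where } f\le R,\\ h_B/2&\text{where } f\ge R.\end{cases}
\]
The formulas agree where $f=R$, and each arrow lies inside one of the two regions. Along an arrow inside $A$ the product $fg$ changes by less than $m$: either $g$ is unchanged and $f$ changes by at most $1$, or $f$ is $0$ at one end and at most $1$ at the other. Hence along every arrow $\theta$ increases by an amount in $(1/4,3/4)$.

If $\theta(z)=\theta(\widehat z)$, add $1/4$ to $\theta(z)$. All increments then still lie in $(0,1)$. The points $\theta(z)$ and $\theta(\widehat z)$ now cut the circle into two arcs, and one of them has length at least $1$. Rotate the circle so that this arc begins at $0$. Then $\phi=\lfloor\theta\rfloor$ has the required properties.
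\end{proof}

\section{Critical cycles}\label{sec:critical}

All our lower bounds start from one input on which a method differs from reciprocal clustering. We then consider the graphs that map to that input.

\begin{definition}
Fix a graph $G_0$. A \textit{graph over $G_0$} is a graph $G$ together with a graph map $\pi_G\colon G\to G_0$, and a vertex $v$ \textit{lies over} $\pi_G(v)$. A \textit{map over $G_0$} is a graph map $\psi\colon G'\to G$ with $\pi_G\psi=\pi_{G'}$.

An arrow of $G$ is \textit{long} if its ends lie over different reciprocal components of $G_0$, and \textit{short} otherwise. The \textit{blocks} of $G$ are the weak components formed by the short arrows. Let $\overline G$ be the directed multigraph whose vertices are the blocks and whose arrows are the long arrows. Let $\gamma(G)$ be the least length of an unbalanced closed walk in $\overline G$, or $\infty$ if there is none.
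\end{definition}

A long arrow is never reciprocated. Each block lies over a single reciprocal component, so $\overline G$ has no loops. A map $G'\to G$ over $G_0$ sends blocks into blocks and long arrows to long arrows. It therefore sends closed walks of $\overline{G'}$ to closed walks of $\overline G$ of the same length and net length, and
\begin{equation}\label{eq:gamma}
\gamma(G')\ge\gamma(G).
\end{equation}

\begin{definition}
A \textit{test} consists of a graph $G_0$, two vertices $x_0,y_0$ in different reciprocal components, and a rule that \textit{marks}, in each graph over $G_0$, some of the pairs of vertices lying over $(x_0,y_0)$. We require that:
\begin{itemize}
\item[(T1)] the pair $(x_0,y_0)$ is marked in $G_0$, which lies over itself by the identity;
\item[(T2)] maps over $G_0$ send marked pairs to marked pairs;
\item[(T3)] the two vertices of a marked pair lie in one strong component.
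\end{itemize}
A graph is \textit{marked} if it has a marked pair. The test is \textit{bounded} if $\gamma$ is bounded on the marked graphs.
\end{definition}

By (T2), adding isolated vertices over a vertex of $\pi_G(G)$ does not change whether $G$ is marked. We use this without further comment to pad inputs to exactly $n$ vertices. In the computational problems about graphs over $G_0$ below, the map $\pi_G$ is known in advance and only the arrows are unknown.

\begin{proposition}\label{prop:bounded}
Let $\ff$ be a non-classical clustering functor of bounded width. Suppose that it joins two vertices $x_0,y_0$ in different reciprocal components of $G_0$. Then marking the pairs over $(x_0,y_0)$ that $\ff$ joins defines a bounded test.
\end{proposition}
\begin{proof}
(T1) is the hypothesis, (T2) is functoriality, and (T3) follows from Proposition~\ref{prop:between}. Let $\ff$ have width at most $t$. Take $m$ from Lemma~\ref{lem:cycle} and $L$ from Proposition~\ref{prop:circle}.

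Suppose that $(x,y)$ is marked in $G$ and $\gamma(G)>L$. There is a graph map $(\omega,z,\widehat z)\to(G,x,y)$ from a representer of width at most $t$. It makes $\omega$ a graph over $G_0$, and $\gamma(\omega)>L$ by~\eqref{eq:gamma}. The vertices $z$ and $\widehat z$ lie in different blocks. The multigraph $\overline\omega$ is a minor of $\omega$, so its treewidth is at most $t$. Proposition~\ref{prop:circle} now gives a graph map $\omega\to C_m$ that is constant on blocks and separates $z$ from $\widehat z$. As $(\omega,z,\widehat z)$ is a representer, $\ff$ joins the two images. This contradicts the choice of $m$.
\end{proof}

\begin{theorem}[Critical cycle]\label{thm:critical}
For every bounded test there are marked graphs $G_1$ and $G_2$, a map $\phi\colon G_2\to G_1$ over $G_0$, and a closed walk $Z$ in $\overline{G_1}$ such that:
\begin{enumerate}
\item $Z$ repeats no vertex and no arrow. Its length $\ell$ is at least $2$, and at least $3$ if $G_0$ is oriented.
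\item Whenever $G$ is marked and $\psi\colon G\to G_2$ is a map over $G_0$, the walk $Z$ is the image under $\phi\psi$ of a closed walk in $\overline G$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose a marked graph $G_1$ for which $\ell=\gamma(G_1)$ is as large as possible. If $G$ is marked and $\chi\colon G\to G_1$ is a map over $G_0$, then $\gamma(G)=\ell$ by~\eqref{eq:gamma}. Let $\mathcal Z(\chi)$ be the set of images in $\overline{G_1}$ of the unbalanced closed walks of length $\ell$ in $\overline G$. This set is finite and nonempty.

Among all such maps choose $\phi\colon G_2\to G_1$ with $|\mathcal Z(\phi)|$ as small as possible, and take any $Z\in\mathcal Z(\phi)$. For $\psi$ as in (2) we have $\mathcal Z(\phi\psi)\subseteq\mathcal Z(\phi)$. By minimality the two sets are equal, which proves (2).

The walk $Z$ is a shortest unbalanced closed walk of $\overline{G_1}$. A repeated vertex would split it into two shorter closed walks, one of them unbalanced. There are no loops, so $\ell\ge2$. An arrow could then be repeated only by going along it and straight back, which has net length zero. Finally, if $G_0$ is oriented, then $\ell\ge\gamma(G_0)\ge3$.
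\end{proof}

\section{Classification}\label{sec:classification}

\begin{theorem}\label{thm:main}
Let $\ff$ be a clustering functor of bounded width. Then
\[
\cc_\ff(n)=\begin{cases}
0&\text{if }\ff\in\{\disc,\comp\},\\
\Theta(n\log n)&\text{if }\ff\in\{\rec,\nrec,\conn\},\\
\Theta(n^2)&\text{otherwise.}
\end{cases}
\]
\end{theorem}

The last case comes from cutting the critical cycle in two places. We replace the vertices of a fixed graph by labelled copies, a standard device in hardness proofs for homomorphism problems (see~\cite{Gro}). In the notation of Theorem~\ref{thm:critical}, let $Z$ visit the blocks $B_1,\dots,B_\ell$ of $G_1$, and let $e_i$ be its arrow between $B_i$ and $B_{i+1}$, with indices modulo $\ell$.

\begin{lemma}\label{lem:disj}
For a bounded test, deciding whether an $n$-vertex graph over $G_0$ is marked needs $\Omega(n^2)$ bits in the two-party model.
\end{lemma}
\begin{proof}
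Put $V_1=\phi^{-1}(B_1)$ and $U=V(G_2)\setminus V_1$. Every arrow between $U$ and $V_1$ is long. For $S,T\subseteq[k]^2$ define a graph $G[S,T]$ on $V(G_2)\times[k]$ as follows.
\begin{itemize}
\item An arrow $v\to v'$ inside $U$ or inside $V_1$ gives the arrows $(v,i)\to(v',i)$ for all $i$.
\item An arrow $e$ between $u\in U$ and $v\in V_1$ gives arrows between $(u,i)$ and $(v,j)$, in the direction of $e$. They are present for $(i,j)\in S$ if $\phi(e)=e_1$, and for $(i,j)\in T$ otherwise.
\end{itemize}
The projection to $G_2$ makes this a graph over $G_0$.

\begin{claim}
$G[S,T]$ is marked if and only if $S\cap T\ne\emptyset$.
\end{claim}
\begin{claimproof}
If $(i,j)\in S\cap T$, give the label $i$ to all of $U$ and the label $j$ to all of $V_1$. This is a map $G_2\to G[S,T]$ over $G_0$, so $G[S,T]$ is marked.

Conversely, if $G[S,T]$ is marked, then $Z$ is the image of a closed walk in $\overline{G[S,T]}$. Labels change only along arrows between $U\times[k]$ and $V_1\times[k]$, so each block has a single label. The walk visits exactly one block in $V_1\times[k]$, say with label $j$. The rest of the walk stays in $U\times[k]$, so it has a single label $i$. The step that maps to $e_1$ shows that $(i,j)\in S$. The step that maps to $e_\ell\ne e_1$ shows that $(i,j)\in T$.
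\end{claimproof}

Give Alice the pairs $\{(u,i),(v,j)\}$ for which $u$ and $v$ are the ends of an arrow that maps to $e_1$, and give Bob the others. Since long arrows are not reciprocated, her records depend only on $S$ and his only on $T$. The graph has $|V(G_2)|\,k$ vertices and $G_2$ does not depend on $k$, so Theorem~\ref{thm:comm}(1) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first case is clear and the second is standard. For $\conn$ and $\rec$, each player sends a spanning forest of his or her adjacent, respectively reciprocated, pairs. For $\nrec$, recall that strong components are found by a depth-first search of $G$ followed by one of its reverse. Each search asks $O(n)$ times for an unvisited neighbour of the current vertex, and each player answers with $O(\log n)$ bits. For the lower bound, give all pairs to Alice and let $G$ be a disjoint union of complete graphs. Bob must then learn an arbitrary one of $2^{\Omega(n\log n)}$ partitions.

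Now let $\ff$ be non-classical. By Proposition~\ref{prop:between} it joins two vertices in different reciprocal components of some graph. Proposition~\ref{prop:bounded} gives a bounded test, and $\ff(G)$ determines whether $G$ is marked. So $\cc_\ff(n)=\Omega(n^2)$ by Lemma~\ref{lem:disj}. Exchanging all records costs $O(n^2)$ bits.
\end{proof}

\begin{corollary}
A $p$-pass algorithm for a non-classical clustering functor of bounded width needs $\Omega(n^2/p)$ bits of memory.
\end{corollary}

\begin{remark}\label{rem:split}
Suppose that the two directions of a pair may be held by different players. The lower bounds persist, and so does the protocol for $\nrec$. But $\rec$ now needs $\Omega(n^2)$ bits: let Alice hold $u_i\to v_j$ for $(i,j)\in S$, and let Bob hold $v_j\to u_i$ for $(i,j)\in T$. In this model $\nrec$ is therefore the only clustering functor of bounded width in the interval $[\rec,\nrec]$ with subquadratic communication.
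\end{remark}

Cutting the cycle in three places gives a statement about running time. Here graphs are given by adjacency lists.

\begin{theorem}\label{thm:time}
Let $\ff$ be a non-classical clustering functor of bounded width that joins two distinct vertices of some oriented graph. Then triangle detection in undirected graphs reduces, in linear time, to one evaluation of $\ff$.
\end{theorem}
\begin{proof}
Take that oriented graph as $G_0$ in Proposition~\ref{prop:bounded}, so that $\ell\ge3$. Divide $V(G_2)$ into three parts: $\phi^{-1}(B_1)$, $\phi^{-1}(B_2)$ and the rest. Given a simple undirected graph $\Lambda$, define $G[\Lambda]$ on $V(G_2)\times V(\Lambda)$ as follows. An arrow $v\to v'$ inside one part gives the arrows $(v,a)\to(v',a)$. An arrow $v\to v'$ between different parts gives the arrows $(v,a)\to(v',a')$ for all adjacent $a,a'$. This graph is built in linear time, and it maps to $G_2$.

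A triangle of $\Lambda$ provides labels for the three parts, and hence a map $G_2\to G[\Lambda]$ over $G_0$. Conversely, if $G[\Lambda]$ is marked, take a closed walk in $\overline{G[\Lambda]}$ that maps to $Z$. It has one label $a_1$ at $B_1$, one label $a_2$ at $B_2$, and one label $a_3$ along $B_3,\dots,B_\ell$. The steps that map to $e_1$, $e_2$ and $e_\ell$ show that $a_1a_2a_3$ is a triangle. So $\Lambda$ has a triangle exactly when $G[\Lambda]$ is marked, which can be read off from the clusters in linear time.
\end{proof}

The hypothesis about oriented graphs excludes functors such as $\ff^{\mathrm{rec},2}$ of Example~\ref{ex:width}. That functor is non-classical and can be computed in linear time, although it needs quadratic communication.

\section{Hierarchical clustering}\label{sec:hierarchical}

An admissible method need not have the form $\widehat\ff$ \cite[Section 7.1]{MP}. It nevertheless gives rise to a test, unless it is reciprocal clustering.

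Let $\hh$ be admissible. Suppose that $\bx=(X,w)$ and $x_0,y_0\in X$ satisfy
\begin{equation}\label{eq:witness}
\uh_\bx(x_0,y_0)<\beta,\qquad\text{where }\beta=\urec_\bx(x_0,y_0).
\end{equation}
Let $G_0$ be the graph on $X$ whose arrows are the pairs of weight less than $\beta$. Then $x_0$ and $y_0$ lie in different reciprocal components of $G_0$. Let $\epsilon\le\beta$ be the least positive weight of $\bx$. For a graph $G$ over $G_0$, define a network $N(G)$ on $V(G)$ by giving an ordered pair of distinct vertices $(v,v')$ the weight
\[
\begin{cases}
\max\{w(\pi_Gv,\pi_Gv'),\epsilon\}&\text{if }v\to v',\\
\max\{w(\pi_Gv,\pi_Gv'),\beta\}&\text{otherwise.}
\end{cases}
\]
Only weights of $\bx$ occur, and each record of $N(G)$ is determined by the corresponding record of $G$.

\begin{lemma}\label{lem:network}
Marking the pairs $(x,y)$ over $(x_0,y_0)$ with $\uh_{N(G)}(x,y)<\beta$ defines a test.
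\end{lemma}
\begin{proof}
We have $N(G_0)=\bx$, which gives (T1). A map $G'\to G$ over $G_0$ is a network map $N(G')\to N(G)$, which gives (T2). Only arrows of $G$ have positive weight less than $\beta$. So any two vertices in different strong components of $G$ satisfy $\uh_{N(G)}\ge\unrec_{N(G)}\ge\beta$, by Theorem~\ref{thm:cmrs}. This gives (T3).
\end{proof}

\subsection{Two parties}

Call an admissible method \textit{finitely generated} if there is $s$ with the following property. Whenever $\uh_\bx(x,y)<\delta$, there is a chain from $x$ to $y$ in which any two consecutive points $v,v'$ lie in a subnetwork $\by$ of at most $s$ points with $\uh_\by(v,v')<\delta$. The admissible methods of~\cite{CMS} with finitely many weighted representers are of this kind.

\begin{theorem}
The following hold in the two-party model.
\begin{enumerate}
\item For weights in $[W]$ with $W\ge2$, the methods induced by $\rec$, $\nrec$ and $\conn$ can be computed with $O(n\log n\log W)$ bits.
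\item If $\ff$ is a non-classical clustering functor of bounded width, then $\widehat\ff$ needs $\Omega(n^2)$ bits.
\item Every finitely generated admissible method other than reciprocal clustering needs $\Omega(n^2)$ bits.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) For $\rec$ and $\conn$, each player sends a minimum spanning forest of his or her pairs, weighted by the larger, respectively the smaller, of the two weights. For $\nrec$ we use Tarjan's bisection~\cite{Tar}. A subproblem is a cluster at level $b$ that consists of $h\ge2$ known clusters at a level $a<b$. Initially $a=0$ and $b=W$. If $b>a+1$, contract the $h$ clusters and find the strong components at level $\lfloor(a+b)/2\rfloor$, using $O(h\log n)$ bits. This leaves subproblems on the two half intervals, and their values of $h-1$ add up to the old value. So each of the $O(\log W)$ stages costs $O(n\log n)$ bits.

(2) Give weight $1$ to arrows and weight $2$ to all other pairs, and apply Theorem~\ref{thm:main}.

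(3) By Theorem~\ref{thm:cmrs} we can arrange~\eqref{eq:witness}. By Lemma~\ref{lem:disj} it suffices to show that the test of Lemma~\ref{lem:network} is bounded. Take a marked pair in $G$ and a chain for $\delta=\beta$. Some two consecutive points lie over different reciprocal components of $G_0$. By Theorem~\ref{thm:cmrs} applied to $\by$, they lie on a directed closed walk of $G$ of length at most $2s$. Its long arrows form an unbalanced closed walk in $\overline G$, so $\gamma(G)\le2s$.
\end{proof}

\subsection{Uniqueness of reciprocal clustering}

For $\alpha\ge1$, an algorithm \textit{$\alpha$-approximates} $\hh$ if it outputs a function $\widetilde u$ with $\uh_\bx\le\widetilde u\le\alpha\,\uh_\bx$.

\begin{theorem}\label{thm:stream}
Let $\hh$ be any admissible method and let $\alpha\ge1$.
\begin{enumerate}
\item If $\urec_\bx\le\alpha\,\uh_\bx$ for all $\bx$, then $\hh$ can be $\alpha$-approximated in one pass while storing $O(n)$ records.
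\item Otherwise, for each fixed $p$, a $p$-pass algorithm that $\alpha$-approximates $\hh$ needs $\Omega(n^{1+100^{-p}})$ bits of memory, even for a fixed finite set of weights. If $\alpha=1$ and $p=1$, it needs $\Omega(n^2)$ bits.
\end{enumerate}
In particular, reciprocal clustering is the only admissible method that can be computed with $n^{1+o(1)}$ memory in a bounded number of passes.
\end{theorem}

We need two lemmas. The first replaces an arrow by a zigzag, an operation similar to the edge iteration used by Amarilli and Ceylan for probabilistic databases~\cite{AC}.

\begin{lemma}\label{lem:onepass}
For any test, deciding in one pass whether an $n$-vertex graph over $G_0$ is marked needs $\Omega(n^2)$ bits of memory.
\end{lemma}
\begin{proof}
To \textit{open} an arrow $v\to v'$, delete it and add $v\to\bar v'\leftarrow\bar v\to v'$. Here $\bar v$ and $\bar v'$ are new vertices that lie over the same vertices as $v$ and $v'$. Starting from $G_0$, open its long arrows one at a time. Every new vertex is a source or a sink. So in the last graph no directed closed walk uses a long arrow, and by (T3) that graph is not marked. Hence there is a marked graph $Y$ with a long arrow $v\to v'$ whose opening gives an unmarked graph $Y'$.

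Now replace $v$ by $v_1,\dots,v_k$ and $v'$ by $v'_1,\dots,v'_k$. Alice holds the pairs $\{v_a,v'_b\}$, and puts $v_a\to v'_b$ for $(a,b)\in S$. Bob has $(i,j)$ and supplies all the other arrows of $Y$, with $v_i$ and $v'_j$ in place of $v$ and $v'$. If $(i,j)\in S$, the resulting graph contains $Y$, so it is marked. If $(i,j)\notin S$, it maps to $Y'$ by sending $v_a\mapsto\bar v$ for $a\ne i$ and $v'_b\mapsto\bar v'$ for $b\ne j$, so it is not marked. Theorem~\ref{thm:comm}(2) finishes the proof.
\end{proof}

The proof of the second lemma follows the hierarchical embedding scheme of Assadi, Konrad, Naidu and Sundaresan~\cite{AKNS}. Instances are packed along directions in convex position, as in~\cite{Hes}. Here the packing must also create no new directed cycles.

\begin{lemma}\label{lem:multipass}
Let $x_0,y_0$ lie in different reciprocal components of $G_0$. Suppose that a $p$-pass algorithm, given an $n$-vertex graph $G$ over $G_0$, outputs a set of pairs that contains
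\begin{itemize}
\item the image of $(x_0,y_0)$ under every map $G_0\to G$ over $G_0$, and
\item no pair of vertices from different strong components of $G$.
\end{itemize}
Then it uses $\Omega(n^{1+100^{-p}})$ bits of memory.
\end{lemma}
\begin{proof}
Number the reciprocal components of $G_0$ from $1$ to $q$, and let $c(x)$ be the number of the component of $x$. A long arrow over $x\to x'$ is \textit{ascending} if $c(x)<c(x')$, and \textit{descending} otherwise. Alice will supply the ascending arrows and Bob the descending ones. This respects a fixed division of the pairs, because the long arrows of $G_0$ are not reciprocated.

Put $r=2p$. For a large integer $\tau$ let $t_r=\tau$ and $t_{j-1}=t_j^{10}$. For $j\in[r]$ let
\[
Q_j=[qt_j]\times[qt_j^2],\qquad Q_j^+=[2qt_j]\times[2qt_j^2],\qquad M_j=|Q_j|=q^2t_j^3 .
\]
Let $A_r$ be a point and $A_{j-1}=Q^+_j\times A_j$. An \textit{instance of depth $j$} consists of one input for each player. It determines a graph on $V(G_0)\times A_j$, which always contains $(x,a)\to(x',a)$ for each short arrow $x\to x'$ of $G_0$ and each $a$. The inputs and the long arrows are defined by downward induction.

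At depth $r$ each input is one bit. If a player's bit is $1$, he or she supplies all of his or her long arrows of $G_0$, and otherwise none.

At depth $j-1$, the \textit{speaker} is the player who sends message $j$, and the other player is the \textit{listener}. The speaker's input $\sigma$ consists of an input $\sigma_{i,z}$ of depth $j$ for each $(i,z)\in[t_j]\times Q_j$. The listener's input consists of a \textit{pointer} $I\in[t_j]$ and a list $\rho$ of inputs $\rho_z$ of depth $j$, one for each $z\in Q_j$. The \textit{cell} $(i,z)$ is the image of the injection
\[
V(G_0)\times A_j\to V(G_0)\times A_{j-1},\qquad (x,a)\mapsto\big(x,\;z+c(x)(i,i^2),\;a\big).
\]
The speaker copies the arrows of $\sigma_{i,z}$ into the cell $(i,z)$. The listener copies those of $\rho_z$ into the cell $(I,z)$. The instance $(\sigma_{I,z},\rho_z)$ of depth $j$ is called \textit{child $z$}.

\begin{claim}
A directed closed walk that meets the cell $(I,z)$ is the image of a directed closed walk in the graph of child $z$.
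\end{claim}
\begin{claimproof}
Give the vertex $(x,(y_1,y_2),a)$ the height $y_2-2Iy_1+c(x)I^2$. On a cell $(i,z')$ this equals $z'_2-2Iz'_1+c(x)(i-I)^2$. So the height is preserved by short arrows and by arrows copied into cells with $i=I$. All other arrows are the speaker's. They all strictly increase the height if the speaker is Alice, and all strictly decrease it if the speaker is Bob. A directed closed walk therefore uses none of them. The cells with $i=I$ are pairwise disjoint and no short arrow leaves a cell, so the claim follows.
\end{claimproof}

Let $\Xi_0$ be a uniformly random instance of depth $0$, so that the two inputs are independent. Its graph has $n=4^r|V(G_0)|M_1\cdots M_r$ vertices. Fixing the random bits of the algorithm gives a deterministic protocol that is correct with probability at least $9/10$ on $\Xi_0$. Let $\Pi=(\Pi_1,\dots,\Pi_r)$ be its messages and $s$ their total length.

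Choose $J_j\in Q_j$ uniformly and independently of everything else. Let $I_j$ be the pointer of $\Xi_{j-1}$, let $\Xi_j$ be child $J_j$ of $\Xi_{j-1}$, and let $P_j=(I_1,J_1,\dots,I_j,J_j)$. Then $\Xi_j$ is uniform and independent of $P_j$. Writing $\MI$ for mutual information in bits, put
\[
\delta_j=\MI(\Xi_j;\Pi_1,\dots,\Pi_j\mid P_j),\qquad\delta_0=0.
\]

The sequence $P_r$ determines a copy of $V(G_0)$ in the graph. If both bits of $\Xi_r$ are $1$, this copy carries all the arrows of $G_0$. Otherwise, by the claim applied $r$ times, the copies of $x_0$ and $y_0$ lie in different strong components. So the product of the two bits can be guessed from $(\Pi,P_r)$ with probability at least $9/10$. A guess that is independent of the bits succeeds with probability at most $3/4$. Pinsker's inequality thus gives
\begin{equation}\label{eq:success}
9/10\le 3/4+\sqrt{\delta_r}.
\end{equation}

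Let $2^{b_j}$ be the number of instances of depth $j$.

\begin{claim}
For $j\in[r]$ we have $\displaystyle\delta_j\le\delta_{j-1}+b_j\sqrt{\delta_{j-1}}+\frac{s}{t_jM_1\cdots M_j}$.
\end{claim}
\begin{claimproof}
Given $P_{j-1}$ and $I_j$, the $M_j$ children of $\Xi_{j-1}$ are independent. Also $I_j$ is a function of $\Xi_{j-1}$. Hence $\MI(\Xi_j;\Pi\mid P_j)\le\MI(\Xi_{j-1};\Pi\mid P_{j-1})/M_j$, and by induction
\begin{equation}\label{eq:total}
\MI(\Xi_j;\Pi\mid P_j)\le s/(M_1\cdots M_j).
\end{equation}

Let $\sigma$ and $(I_j,\rho)$ be the two inputs in $\Xi_{j-1}$, and put $\Gamma=(P_{j-1},\Pi_1,\dots,\Pi_j)$. Fixing $P_{j-1}$ and an initial part of $\Pi$ imposes conditions each of which involves only one player's full input. So the two full inputs remain independent under such conditioning. In particular $\Pi_j$ gives no further information about the listener's input. Together with~\eqref{eq:total} this yields
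\[
\MI(I_j,\rho;\Gamma)\le\delta_{j-1},\qquad \MI(\sigma;\Gamma)\le s/(M_1\cdots M_{j-1}).
\]

For a random variable $Y$ with values in a finite set $\mathcal Y$, let $\df(Y\mid\cdot)=\log_2|\mathcal Y|-H(Y\mid\cdot)$ be its entropy deficiency. This is nonnegative, and the deficiency of a tuple is at least the sum of the deficiencies of its entries. By conditional independence,
\[
\delta_j=\df(\Xi_j\mid\Gamma,I_j,J_j)=\df(\rho_{J_j}\mid\Gamma,I_j,J_j)+\df(\sigma_{I_j,J_j}\mid\Gamma,I_j,J_j).
\]
The first term on the right is at most $\df(\rho\mid\Gamma,I_j)=\MI(\rho;\Gamma\mid I_j)\le\delta_{j-1}$. Since $\sigma$ and $I_j$ are independent given $\Gamma$, the second term is the expectation of $d(\Gamma,I_j)$, where
\[
d(g,i)=\frac1{M_j}\sum_{z\in Q_j}\df(\sigma_{i,z}\mid\Gamma=g)\in[0,b_j].
\]
Let $I'$ be uniform on $[t_j]$ and independent of $\Gamma$. The expectation of $d(\Gamma,I')$ is at most $\MI(\sigma;\Gamma)/(t_jM_j)$. By Pinsker's inequality, the laws of $(\Gamma,I_j)$ and $(\Gamma,I')$ differ by at most $\sqrt{\delta_{j-1}}$ in total variation. So the two expectations differ by at most $b_j\sqrt{\delta_{j-1}}$.
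\end{claimproof}

Suppose that $s\le\sqrt\tau\,M_1\cdots M_r$. We have $t_{j+1}\cdots t_r\le t_j^{1/9}$, so $M_{j+1}\cdots M_r=O(t_j^{1/3})$. From $b_r=2$ and $b_{j-1}\le2t_jM_jb_j$ we get $b_j=O(t_j^{4/9})$. The last term in the claim is at most $\tau^{-1/2}$ for $j=r$. For $j<r$ it is $O(t_j^{1/20+1/3-1})$, because $\sqrt\tau\le t_j^{1/20}$. Since $t_{j-1}=t_j^{10}$, induction gives $\delta_j=O(t_j^{-1/2})$ for all $j$. This contradicts~\eqref{eq:success} when $\tau$ is large.

So the memory $s/r$ is $\Omega(n\sqrt\tau)$. Finally $n=\Theta(\tau^{(10^r-1)/3})$, which gives $\sqrt\tau=\Omega(n^{10^{-r}})=\Omega(n^{100^{-p}})$. Consecutive values of $\tau$ give values of $n$ within a constant factor, so padding with isolated vertices covers all large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
(1) Maintain a minimum spanning forest for the weights $\max\{w(x,y),w(y,x)\}$, deleting a heaviest edge whenever a new record closes a cycle. The final tree determines $\urec_\bx$, which is an $\alpha$-approximation by Theorem~\ref{thm:cmrs}.

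(2) Choose $\bx$, $x_0$ and $y_0$ with $\alpha\,\uh_\bx(x_0,y_0)<\beta=\urec_\bx(x_0,y_0)$. Given $G$ over $G_0$, run the algorithm on $N(G)$ and output the pairs with $\widetilde u<\beta$. A map $G_0\to G$ over $G_0$ is a network map $\bx\to N(G)$, so at the image of $(x_0,y_0)$ we have $\widetilde u\le\alpha\,\uh_\bx(x_0,y_0)<\beta$. For vertices in different strong components of $G$ we have $\widetilde u\ge\uh_{N(G)}\ge\beta$, as in the proof of Lemma~\ref{lem:network}. So Lemma~\ref{lem:multipass} applies. If $\alpha=1$, the output tells whether $G$ is marked, and for $p=1$ Lemma~\ref{lem:onepass} applies.

The last assertion is the case $\alpha=1$.
\end{proof}

\section{Discussion}

Each of the two extreme methods now has a characterization by cost: reciprocal clustering in Theorem~\ref{thm:stream}, and non-reciprocal clustering, among functors of bounded width, in Remark~\ref{rem:split}.

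Width enters the proof of Theorem~\ref{thm:main} only through Proposition~\ref{prop:bounded}. A sixth clustering functor with subquadratic communication would have to leave all long directed cycles discrete, and still join vertices in different blocks of graphs with arbitrarily large $\gamma$. We have not been able to rule this out. We also do not know whether the exponent $100^{-p}$ in Theorem~\ref{thm:stream} can be raised to order $1/p$ for all admissible methods.

\end{document}
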